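# On beating a benchmark with a limited amount of advance information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who wants to beat a stochastic benchmark over a long horizon $t$ is helped by an adviser, who sees a noisy version of the future and sends, at time zero, one of at most $e^{Rt}$ messages. We consider a multidimensional geometric Brownian motion model with nonsingular covariance and closed convex portfolio constraints, in which the adviser sees a linear projection of the driving noise. Optimising over all encodings and all adapted portfolios, we find the exact decay rate of the outperformance probability and, for all thresholds but at most one, of the shortfall probability. Without constraints the rates are explicit, and giving the advice in real time does not improve them. With constraints, the usual duality between shortfall and power utility can fail. For $R>0$ and all but countably many thresholds, we also find the shortfall rate in discrete-time markets with bounded log-returns, compact convex constraints, finitely many signal values and an irreducible finite-state factor.

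## 1 Introduction

Write $X_t$ for an investor's wealth, $I_t$ for a benchmark, and $L_t=t^{-1}\ln(X_t/I_t)$. Pham [16] and Stutzer [22] proposed ranking portfolios by the exponential decay rates of the outperformance probability $\mathbf P(L_t\ge q)$ and of the shortfall probability $\mathbf P(L_t<q)$. Puhalskii [19] found both optimal rates for multidimensional geometric Brownian motion and showed that constant proportions attain them. Factor models were treated by Hata, Nagai and Sheu [8], Nagai [14], Puhalskii and Stutzer [21], and Puhalskii [20]. In these works the optimal rate is the Legendre transform of the optimal growth rate of expected power utility; see also [17].

The investor in these papers has no advance knowledge of price shocks, whereas an active manager's case for beating a benchmark rests on forecasts. The heuristic in [19] raises the question of what such knowledge is worth. It lets the portfolio be picked from a class $\mathcal A$ after the noise is known, and still arrives at the rates of an investor without foresight. This suggests that a little foresight is worthless, although unlimited foresight plainly is not.

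We determine what happens in between. The class has at most $e^{Rt}$ members, and the choice is made by an adviser who foresees only part of the noise. Thus $R$ measures the quantity of information, in nats per unit of time, and the adviser's signal determines its quality. The members of the class are arbitrary adapted portfolios.

We find both optimal rates for the model of [19], with nonsingular covariance and any closed convex constraint. In the shortfall problem one threshold may be exceptional. The solution has three consequences.

1. When $R>0$, the investor gains nothing by reacting to prices. It suffices to follow a deterministic timetable named by the adviser.
2. Without constraints, advice adds
$$\frac{\rho^2R}{\rho^2+(1-\lambda)(1-\rho^2)}$$
to the certainty equivalent growth rate from which both decay rates are computed. Here $1-\lambda$ is relative risk aversion and $\rho$ is the largest correlation between the signal and a traded return. The same rates hold for advice given in real time. A special case is a large deviation counterpart of Grinold's fundamental law of active management [6].
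3. Under a position limit, the optimal shortfall rate can strictly exceed the Legendre transform of the optimal power utility rate, even when the latter is continuously differentiable and strictly convex.

The method also gives the shortfall rate for discrete-time markets with arbitrary bounded log-returns, compact convex constraints, a finite signal and an irreducible finite-state factor.

The value of information for the *growth rate* is classical. See Kelly [11], Barron and Cover [3] and, in continuous time, [2, 18]. Erkip and Cover [5] introduced the rate-limited adviser, and our results give the large deviation rates for their problem.

The closest earlier results on decay rates come from source coding. Extending Marton [13], Weissman and Merhav found the error exponent for a noisy memoryless source when the decoder cannot react to outcomes [23]. They also treated a reacting decoder when the encoder sees the source exactly [24]. With no factor, our discrete-time formula is the one in [23], and our upper bound in that model is the usual covering argument. The main new point is the lower bound when the signal is noisy *and* the investor may react, in a market that may be incomplete or constrained.

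For horse races, where a portfolio amounts to a decoding list, bounds of this kind appear in work on coding with a helper [9, 10] and on strong Brascamp–Lieb inequalities [26]. The coefficient displayed above corresponds to the exponents in the hypercontractive inequalities of Nelson [15] and Borell [4]. These give its optimality for advice at time zero in a driftless complete market. We also borrow three devices: conditioning on the law of the next signal given the message [1], the use of the information drift to prove inequalities [12], and sending the index of a Gaussian maximum [7].

In [19], the lower bound uses one deterministic change of drift. Here the change must depend on how the advice is encoded, and so must its Lagrange multiplier. We construct a family of measures that all give the signal the same law. The multiplier can then be selected by inspecting the signal alone.

Section 2 states the results and Section 3 analyses the variational problems. Sections 4 to 7 prove the four theorems. Section 8 contains the examples and notes what remains open.

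## 2 The model, a heuristic, and the main results

Let $W$ be an $m$-dimensional standard Wiener process with natural filtration $\mathbb F=(\mathcal F_s)$. All filtrations are augmented in the usual way. A safe security earns the rate $r$. The $n$ risky securities and the benchmark obey
$$dS^i_s/S^i_s=a^i\,ds+b^i\cdot dW_s,\qquad dI_s/I_s=\alpha\,ds+\beta\cdot dW_s,$$
with constant coefficients. Let $b$ have rows $b^i$. We assume that $c=bb^T$ is nonsingular and that $X_0=I_0$.

Fix a closed convex set $K\subset\mathbb R^n$ with more than one point. A *portfolio* is a $K$-valued $\mathbb F$-predictable process $\pi$ of proportions with $\int_0^t|\pi_s|^2ds<\infty$ a.s. A *timetable* is a portfolio that is a deterministic step function. By Itô's formula,
$$L_t^\pi=\frac1t\int_0^tM(\pi_s)\,ds+\frac1t\int_0^tN(\pi_s)\cdot dW_s,\tag{2.1}$$
where
$$M(u)=u\cdot(a-r\mathbf 1)-\tfrac12u\cdot cu+r-\alpha+\tfrac12|\beta|^2,\qquad N(u)=b^Tu-\beta .$$
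If $W$ had drift $v$, the best relative growth rate would be the convex function
$$G(v)=\max_{u\in K}\,(M(u)+N(u)\cdot v).$$

Let $\Pi$ be the orthogonal projection onto a subspace $\mathbb V\subset\mathbb R^m$. Put $\Pi^\perp=\mathrm{Id}-\Pi$, $V=\Pi W$ and $W^\perp=\Pi^\perp W$. The adviser knows at time zero the path of $V$ on $[0,t]$, which generates the $\sigma$-algebra $\sigma(V)$. Since coordinates can be added to $W$, this covers every linear observation of the noise corrupted by an independent Wiener process.

Fix $R\ge0$. A *scheme* for horizon $t$ consists of a menu of portfolios $\pi^1,\dots,\pi^\ell$, with $\ell\le e^{Rt}$, and a $\sigma(V)$-measurable message $\iota\in\{1,\dots,\ell\}$. Its performance is $L_t=L_t^{\pi^i}$ on $\{\iota=i\}$.

In a *real-time scheme*, $\iota$ need only be $\mathcal F_t$-measurable, provided that $\pi^\iota$ is adapted to $\mathcal G_s=\mathcal F_s\vee\sigma(V)$. The adviser may then speak at any time, in response to events, and $\iota$ labels the whole conversation. Every scheme is a real-time scheme. Unlabelled infima and suprema of probabilities and expectations are over schemes.

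The following heuristic suggests the answer. For a probability measure $\nu$ on $K$ with finite second moment, let $\bar M_\nu$ and $\bar N_\nu$ be the means of $M$ and $N$, and put
$$\sigma_\nu^2=\int|\Pi(N-\bar N_\nu)|^2d\nu,\qquad \Sigma_\nu=\int|\Pi^\perp N|^2d\nu,\qquad \mu_\nu(x)=\bar M_\nu+\bar N_\nu\cdot x+\sigma_\nu\sqrt{2R}.$$
Take $e^{Rt}$ timetables that divide their time according to $\nu$ but are otherwise unrelated. By picking the most promising one, the adviser gains $\sigma_\nu\sqrt{2R}$. Given $V_t/t=x$, the performance is then roughly normal, with mean $\mu_\nu(x)$ and variance $\Sigma_\nu/t$. The adviser can choose $\nu$ after seeing $x$, and the value $x$ has likelihood about $e^{-t|x|^2/2}$. This leads to
$$J_q=\inf_{x\in\mathbb V}\Big(\tfrac12|x|^2+\Psi(x,q)\Big),\qquad \Psi(x,q)=\sup_\nu\sup_{\lambda\ge0}\Big(\lambda(\mu_\nu(x)-q)-\tfrac12\lambda^2\Sigma_\nu\Big).\tag{2.2}$$
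The first theorem says that no other encoding and no trading rule does better. We write $J_{q-}$ for the left limit in $q$.

**Theorem 2.1.** *For every $R\ge0$ and $q\in\mathbb R$,*
$$\liminf_{t\to\infty}\frac1t\ln\inf\mathbf P(L_t<q)\ge-J_{q-},\qquad \limsup_{t\to\infty}\frac1t\ln\inf\mathbf P(L_t\le q)\le-J_q .$$
*We have $J_{q-}=J_q$ for all $q$ but at most one. If $R>0$, the upper bound holds with menus of timetables, each taking at most $n+3$ values.*

For outperformance, think of a time-varying drift of $W$, and let $\zeta$ be its value at a uniformly chosen time. Such a drift costs $\frac12\mathbf E|\zeta|^2$ in the exponent. By choosing among its rearrangements, the adviser can save up to $R$ on the fluctuating part that lies in $\mathbb V$. For square integrable random vectors $\zeta$ in $\mathbb R^m$ we therefore put
$$\mathcal I(\zeta)=\tfrac12\mathbf E|\zeta|^2-\min\big(R,\tfrac12\mathbf E|\Pi(\zeta-\mathbf E\zeta)|^2\big),\qquad J'_q=\inf\{\mathcal I(\zeta):\mathbf EG(\zeta)\ge q\}.\tag{2.3}$$

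**Theorem 2.2.** *For every $R\ge0$, $q\in\mathbb R$ and $t>0$, every real-time scheme satisfies $\mathbf P(L_t\ge q)\le e^{-tJ'_q}$. Moreover,*
$$\lim_{t\to\infty}\frac1t\ln\sup\mathbf P(L_t>q)=\lim_{t\to\infty}\frac1t\ln\sup\mathbf P(L_t\ge q)=-J'_q,$$
*and menus of timetables, each taking at most $n+3$ values, suffice.*

Without constraints the rates are explicit. Let $\Pi_T$ be the orthogonal projection onto the range $T$ of $b^T$. As in [19], put
$$p=\beta-b^Tc^{-1}(a-r\mathbf 1),\qquad w=\tfrac12(a-r\mathbf 1)\cdot c^{-1}(a-r\mathbf 1)+r-\alpha+\tfrac12|\beta|^2.$$
Let $\rho=\max\{|\Pi z|:z\in T,\ |z|=1\}$. For $\lambda<1$ define
$$\kappa(\lambda)=\frac{\rho^2}{1-\lambda(1-\rho^2)},\qquad F(\lambda)=\lambda w+\frac{\lambda^2|\Pi_Tp|^2}{2(1-\lambda)}+\frac{\lambda^2|p-\Pi_Tp|^2}{2}+\lambda\kappa(\lambda)R .$$

**Theorem 2.3.** *Let $K=\mathbb R^n$. Then*
$$J_q=\sup_{\lambda\le0}(\lambda q-F(\lambda)),\qquad J'_q=\sup_{0\le\lambda<1}(\lambda q-F(\lambda)),\tag{2.4}$$
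*and the bounds of Theorem 2.1 remain true when the infima are over real-time schemes.*

At $R=0$ these are the rates of [19]. The growth condition imposed there on portfolios is not needed here.

Our last result allows general returns, in discrete time. A factor $\Theta_k$ and a signal $V_k$ take finitely many values, and $\Theta_0$ is fixed. Given the earlier signals, $V_k$ has law $P(\cdot|\Theta_{k-1})$, and $\Theta_k=\psi(\Theta_{k-1},V_k)$ for a given map $\psi$. We assume that the chain $\Theta$ is irreducible.

Let $Y_k$ be the vector of gross returns of all securities in period $k$, divided by that of the benchmark. Given all the signals, the $Y_k$ are independent, with laws $P_{\Theta_{k-1}V_k}$ on a compact set $\mathcal Y$. The set $K$ of permitted proportions is compact and convex, and $u\cdot y>0$ on $K\times\mathcal Y$.

In a scheme, the message $\iota$ is a function of $V_1,\dots,V_t$ with at most $e^{Rt}$ values. The portfolio $\pi_k\in K$ is a measurable function of $\iota$ and $(V_i,Y_i)_{i<k}$, and $L_t=t^{-1}\sum_{k\le t}\ln(\pi_k\cdot Y_k)$. A constant factor gives the setting of [5]. The choice $\psi(\theta,v)=v$ gives an adviser who foresees the regimes of a Markov switching market.

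Call $(\theta,v)$ *possible* if $P(v|\theta)>0$. Let $\mathcal Q$ be the set of laws $Q$ on possible pairs under which $\theta$ and $\psi(\theta,v)$ are equally distributed. Put
$$D(Q)=\sum_{\theta,v}Q(\theta,v)\ln\frac{Q(v|\theta)}{P(v|\theta)},\qquad d_\lambda(\theta,v,u)=-\ln\int(u\cdot y)^{-\lambda}P_{\theta v}(dy),$$
$$\mathcal J_q=\inf_{Q\in\mathcal Q}\big(D(Q)+\Phi(Q,q)\big),\qquad \Phi(Q,q)=\sup_U\sup_{\lambda\ge0}\big(\mathbf E\,d_\lambda(\Theta,V,U)-\lambda q\big).$$
Here $(\Theta,V)$ has law $Q$, and $U$ ranges over finitely valued random elements of $K$ whose conditional mutual information satisfies $I(U;V|\Theta)\le R$.

**Theorem 2.4.** *In the discrete-time model, for every $R>0$ and $q\in\mathbb R$,*
$$\liminf_{t\to\infty}\frac1t\ln\inf\mathbf P(L_t<q)\ge-\mathcal J_{q-},\qquad \limsup_{t\to\infty}\frac1t\ln\inf\mathbf P(L_t\le q)\le-\mathcal J_q .$$
*The bounds agree for all but countably many $q$. The upper bound holds with $\pi_k$ depending only on $\iota$, $k$ and $\Theta_{k-1}$.*

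## 3 The variational problems

The function $\Psi$ is jointly convex, being a supremum of affine functions. Hence $J_q$ is convex and nonincreasing, and $J_{q-}=J_q$ except possibly at the left endpoint of its domain. Next,
$$\mathcal I(\zeta)=\tfrac12\mathbf E|\Pi^\perp\zeta|^2+\max\big(\tfrac12\mathbf E|\Pi\zeta|^2-R,\ \tfrac12|\mathbf E\Pi\zeta|^2\big)\tag{3.1}$$
is convex in the law of $\zeta$. Since $N(u)\neq0$ for some $u\in K$, the function $G$ is unbounded above. So $J'_q$ is finite, convex, nondecreasing and continuous.

For $y\in\mathbb R^m$ and $\lambda\ge0$, let $u_\lambda(y)$ be the unique maximiser over $K$ of
$$M(u)+N(u)\cdot y-\tfrac12\lambda|\Pi^\perp N(u)|^2,$$
and let $\Gamma_\lambda(y)$ be $\lambda$ times the maximum. The maximiser is continuous in $y$. Comparison with a fixed point of $K$ gives a constant $C_0$ such that
$$|N(u_\lambda(y))|^2\le C_0(1+\lambda+|y|^2).\tag{3.2}$$
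Put $\eta_\lambda(y)=-\lambda\Pi^\perp N(u_\lambda(y))$ and $g_\lambda(y)=G(y+\eta_\lambda(y))$.

**Lemma 3.1.** *For $\lambda,\lambda'\ge0$,*
$$\Gamma_\lambda(y)=\lambda g_\lambda(y)+\tfrac12|\eta_\lambda(y)|^2=\min_{\eta\in\mathbb V^\perp}\big(\lambda G(y+\eta)+\tfrac12|\eta|^2\big),\tag{3.3}$$
$$-\tfrac12|N(u_\lambda(y))|^2(\lambda'-\lambda)^2\le\Gamma_{\lambda'}(y)-\Gamma_\lambda(y)-(\lambda'-\lambda)g_\lambda(y)\le0.\tag{3.4}$$

*Proof.* At $u_\lambda$, the function being maximised has the same gradient as the concave function $M(u)+N(u)\cdot(y+\eta_\lambda)$. Since $K$ is convex, $u_\lambda$ maximises this function too. Thus
$$g_\lambda=M(u_\lambda)+N(u_\lambda)\cdot y-\lambda|\Pi^\perp N(u_\lambda)|^2,$$
which gives the first equality in (3.3).

For $\eta\in\mathbb V^\perp$ we have $-\frac12\lambda'^2|\Pi^\perp N|^2\le\lambda'N\cdot\eta+\frac12|\eta|^2$. Hence $\Gamma_{\lambda'}(y)\le\lambda'G(y+\eta)+\frac12|\eta|^2$. This gives the second equality in (3.3) and, with $\eta=\eta_\lambda$, the upper bound in (3.4). The lower bound follows by using $u_\lambda$ in the maximum that defines $\Gamma_{\lambda'}$. ∎

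The next lemma selects the multiplier in both shortfall problems.

**Lemma 3.2.** *Let $q_0<q_1$, $j>0$, $C>0$ and $\bar\lambda=j/(q_1-q_0)$. There is a finite set $\Lambda\subset(0,\bar\lambda]$ with the following property. Suppose that functions $\Gamma$ and $g$ satisfy $\Gamma(0)=0$,*
$$-\tfrac12C(\lambda'-\lambda)^2\le\Gamma(\lambda')-\Gamma(\lambda)-(\lambda'-\lambda)g(\lambda)\le0\qquad(0<\lambda\le\bar\lambda,\ \lambda'\ge0),\tag{3.5}$$
*and $\Gamma(\lambda)\le\lambda q_0+j$ on $\Lambda$. Then some $\lambda\in\Lambda$ has $g(\lambda)\le q_1$ and $\Gamma(\lambda)-\lambda g(\lambda)\le j$.*

*Proof.* Take $\Lambda=\{\delta,2\delta,\dots,\bar\lambda\}$, with $2C\delta\le q_1-q_0$ and $C\delta^2\le2j$. Setting $\lambda'=0$ gives $0\le\Gamma(\lambda)-\lambda g(\lambda)\le C\lambda^2/2$. In particular, $g(\bar\lambda)\le\Gamma(\bar\lambda)/\bar\lambda\le q_1$.

Let $\lambda$ be the least point of $\Lambda$ with $g(\lambda)\le q_1$. If $\lambda=\delta$, we are done. Otherwise (3.5) gives
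$$2\delta g(\lambda-\delta)-2C\delta^2\le\Gamma(\lambda+\delta)-\Gamma(\lambda-\delta)\le\delta g(\lambda-\delta)+\delta g(\lambda).$$
So $g(\lambda)\ge g(\lambda-\delta)-2C\delta\ge q_0$, and $\Gamma(\lambda)-\lambda g(\lambda)\le j$. ∎

For outperformance we need three multipliers.

**Lemma 3.3.** *Given $q$, there are $\lambda\ge0$, $\tau\in[0,1]$, $h\in\mathbb V$ and an affine map $k:K\to\mathbb V$ such that, for all $u\in K$, we have $\tau k(u)+(1-\tau)h=\lambda\Pi N(u)$ and*
$$\lambda(M(u)-q)+\tfrac12\lambda^2|\Pi^\perp N(u)|^2+\tfrac12\tau|k(u)|^2+\tfrac12(1-\tau)|h|^2\le-J'_q-\tau R.\tag{3.6}$$

*Proof.* Let $\lambda$ be a subgradient of $J'$ at $q$. Then $\mathcal I(\zeta)\ge J'_q+\lambda(\mathbf EG(\zeta)-q)$ for all $\zeta$. By (3.1), the convex set of triples
$$\big(\mathbf E\Pi\zeta,\ \ \tfrac12\mathbf E|\Pi\zeta|^2-R,\ \ J'_q+\lambda(\mathbf EG(\zeta)-q)-\tfrac12\mathbf E|\Pi^\perp\zeta|^2\big)$$
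lies on or below the graph of the finite convex function $(y,e)\mapsto\max(e,|y|^2/2)$ on $\mathbb V\times\mathbb R$. By separation, it lies on or below an affine minorant of this function. Every such minorant is at most $\tau e+(1-\tau)(h\cdot y-|h|^2/2)$ for some $\tau\in[0,1]$ and $h\in\mathbb V$. Taking $\zeta=v$ constant, we get, for all $u\in K$ and $v\in\mathbb R^m$,
$$J'_q+\lambda(M(u)+N(u)\cdot v-q)\le\tfrac12|\Pi^\perp v|^2+\tau\big(\tfrac12|\Pi v|^2-R\big)+(1-\tau)\big(h\cdot v-\tfrac12|h|^2\big).$$
If $\tau>0$, define $k$ by the required identity. If $\tau=0$, both sides are affine in $\Pi v$, which forces $\lambda\Pi N(u)=h$, and we take $k=0$. Substituting $v=k(u)+\lambda\Pi^\perp N(u)$ gives (3.6). ∎

We now prove (2.4). Let $K=\mathbb R^n$. Then
$$G(v)=\tfrac12|\Pi_Tv|^2-p\cdot v+w,\qquad \max_v\big(\lambda G(v)-\tfrac12|v|^2\big)=F(\lambda)-\lambda\kappa(\lambda)R\quad(\lambda<1).\tag{3.7}$$
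Let $z^*$ attain the maximum that defines $\rho$. For $\lambda<1$ and $z\in T$,
$$|\Pi z|^2\le\kappa(\lambda)\big(|z|^2-\lambda|\Pi^\perp z|^2\big),\tag{3.8}$$
with equality for multiples of $z^*$.

Let $\nu$ have mean $\bar u$ and write $z=b^T(u-\bar u)$. The quantity $\lambda\mu_\nu(x)-\lambda^2\Sigma_\nu/2$ equals its value for the point mass at $\bar u$ plus
$$\lambda\Big(\sigma_\nu\sqrt{2R}-\tfrac12\int\big(|z|^2+\lambda|\Pi^\perp z|^2\big)d\nu\Big).$$
By (3.8), the supremum of the sum over $\nu$ is $\Gamma_\lambda(x)+\lambda\kappa(-\lambda)R$. Also
$$\lambda\kappa(-\lambda)R=\min_{0\le\gamma\le1}\big(\chi(\gamma)+\lambda\gamma^2\rho^2R\big),\qquad \chi(\gamma)=\frac{(1-\gamma)^2\rho^2R}{1-\rho^2}.$$
When $\rho=1$, only $\gamma=1$ is allowed and $\chi(1)=0$. In view of (3.3), $\Psi(x,q)$ is therefore the Lagrangian dual of a convex programme in $(\eta,\gamma)$. Its objective has compact level sets, so there is no duality gap. With $v=x+\eta$, we obtain
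$$J_q=\inf\big\{\tfrac12|v|^2+\chi(\gamma):\ G(v)+\gamma^2\rho^2R\le q\big\}.\tag{3.9}$$
Dualising (3.9) and using (3.7) gives the first formula in (2.4).

For the second, write $\zeta=v+\xi+\eta$, where $\xi\in\mathbb V$ and $\eta\in\mathbb V^\perp$ are centred. For $\lambda\ge0$, the convex conjugate of $J'$ at $\lambda$ is the supremum of
$$\lambda G(v)-\tfrac12|v|^2+\tfrac12\mathbf E\big(\lambda|\Pi_T(\xi+\eta)|^2-|\eta|^2\big)-\big(\tfrac12\mathbf E|\xi|^2-R\big)^+.$$
If $0\le\lambda<1$, then (3.8) gives
$$\max_\eta\tfrac12\big(\lambda|\Pi_T(\xi+\eta)|^2-|\eta|^2\big)=\lambda\max_{z\in T}\big(z\cdot\xi-\tfrac12|z|^2+\tfrac12\lambda|\Pi^\perp z|^2\big)\le\tfrac12\lambda\kappa(\lambda)|\xi|^2 .$$
Equality holds when $\xi$ is a multiple of $\Pi z^*$, and the maximising $\eta$ is linear in $\xi$. Since $\lambda\kappa(\lambda)<1$, the conjugate equals $F(\lambda)$.

The conjugate is infinite for $\lambda>1$, as large $v\in T$ show. It is also infinite for $\lambda<0$, since $J'_q=0$ for $q\le G(0)$. Being closed and convex, it is continuous from the left at $1$. The Fenchel–Moreau theorem gives the second formula in (2.4).

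## 4 Proof of Theorem 2.1

We use the following result of Yor [25]; see also [2]. Let $B$ be a Wiener process on $[0,t]$, and let $\iota$ be a function of its path with at most $e^{Rt}$ values. Enlarge the filtration of $B$ by $\sigma(\iota)$. Then there is a predictable process $\xi$, the information drift, such that $B-\int_0^\cdot\xi_s\,ds$ is a Wiener process in the enlarged filtration, and
$$\tfrac12\mathbf E\int_0^t|\xi_s|^2ds=\text{entropy of }\iota\le Rt.\tag{4.1}$$
All drifts below are a.s. square integrable in time. Approximation by simple integrands then shows that stochastic integrals are unchanged by these enlargements. In particular, (2.1) holds for $L_t$ with $\pi=\pi^\iota$.

In the lower bounds we fix an arbitrary family of schemes indexed by $t$. The symbol $o(1)$ denotes terms that tend to zero in probability under the measure in force.

**Lemma 4.1.** *Suppose that, under $\mathbf Q$, the process $\tilde W=W-\int_0^\cdot f_s\,ds$ is a Wiener process in a filtration to which $\pi=\pi^\iota$ and $f$ are adapted. If $t^{-1}\int_0^t|f_s|^2ds$ is bounded in probability, then*
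$$L_t\le\frac1t\int_0^tG(f_s)\,ds+o(1).$$

*Proof.* Put $\hat N_s=N(u_0(f_s))$ and $h_s=N(\pi_s)-\hat N_s$. Since $M$ has Hessian $-c$ and $K$ is convex,
$$M(\pi_s)+N(\pi_s)\cdot f_s\le G(f_s)-\tfrac12|h_s|^2.$$
Therefore
$$tL_t\le\int_0^tG(f_s)\,ds+\int_0^t\hat N_s\cdot d\tilde W_s+\Big(\int_0^th_s\cdot d\tilde W_s-\tfrac12\int_0^t|h_s|^2ds\Big).$$
The second term is $t\,o(1)$, by (3.2) and Lenglart's inequality. The exponential of the last term has mean at most one, so that term exceeds $\sqrt t$ with probability at most $e^{-\sqrt t}$. ∎

**The lower bound.** Fix $q_0<q_1<q$, $x\in\mathbb V$ and a finite $j>\Psi(x,q_0)$. It suffices to prove
$$\liminf_{t\to\infty}\frac1t\ln\mathbf P(L_t<q)\ge-\tfrac12|x|^2-j.\tag{4.2}$$

Let $d\mathbf P^x/d\mathbf P=\exp(x\cdot V_t-t|x|^2/2)$. Let $\xi$ be the information drift of $V_s-xs$ under $\mathbf P^x$. For $\lambda>0$, put $\eta_s=\eta_\lambda(x+\xi_s)$ and
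$$\frac{d\mathbf Q^\lambda}{d\mathbf P^x}=\exp\Big(\int_0^t\eta_s\cdot dW^\perp_s-\tfrac12\int_0^t|\eta_s|^2ds\Big).$$
The process $\eta$ is a function of $V$, which is independent of $W^\perp$. So the density has conditional mean one given $V$. Hence *every $\mathbf Q^\lambda$ agrees with $\mathbf P^x$ on $\sigma(V)$.*

By Girsanov's theorem, (3.2) and (4.1), Lemma 4.1 applies under $\mathbf Q^\lambda$ in the filtration $\mathbb F\vee\sigma(\iota)$, with $f=x+\xi+\eta$. Define the $\sigma(V)$-measurable functions
$$\Gamma(\lambda)=\frac1t\int_0^t\Gamma_\lambda(x+\xi_s)\,ds,\qquad g(\lambda)=\frac1t\int_0^tg_\lambda(x+\xi_s)\,ds.$$
Under $\mathbf Q^\lambda$ we have $V_t/t=x+o(1)$ and $t^{-1}\int_0^t\eta_s\cdot d\tilde W_s=o(1)$. By Lemma 4.1 and (3.3),
$$L_t\le g(\lambda)+o(1),\qquad \frac1t\ln\frac{d\mathbf Q^\lambda}{d\mathbf P}=\tfrac12|x|^2+\Gamma(\lambda)-\lambda g(\lambda)+o(1).\tag{4.3}$$

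It remains to choose $\lambda$. For $0<\epsilon\le1$, let
$$\Omega_\epsilon=\Big\{\frac1{2t}\int_0^t|\xi_s|^2ds\le R+\epsilon,\ \ \Big|\frac1t\int_0^t\xi_s\,ds\Big|\le\epsilon\Big\}.$$
Under $\mathbf P^x$, the integral $\int_0^t\xi_s\,ds$ is the difference of two Wiener processes at time $t$. Together with (4.1) and Markov's inequality, this gives
$$\liminf_{t\to\infty}\mathbf P^x(\Omega_\epsilon)\ge\frac{\epsilon}{R+\epsilon}>0.$$

Let $\bar\lambda=j/(q_1-q_0)$. By (3.2), there is a constant $C$, independent of $t$ and $\epsilon$, such that on $\Omega_\epsilon$
$$\frac1t\int_0^t|N(u_\lambda(x+\xi_s))|^2ds\le C\qquad(\lambda\le\bar\lambda).$$
Averaging (3.4) shows that (3.5) holds on $\Omega_\epsilon$.

Let $\nu$ be the law of $u_\lambda(x+\xi_s)$ when $s$ is uniform on $[0,t]$. On $\Omega_\epsilon$, the Cauchy–Schwarz inequality gives
$$\frac1t\int_0^tN(u_\lambda(x+\xi_s))\cdot\xi_s\,ds\le\epsilon|\bar N_\nu|+\sigma_\nu\sqrt{2(R+\epsilon)}.$$
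Consequently, for $\lambda\le\bar\lambda$,
$$\Gamma(\lambda)\le\lambda\mu_\nu(x)-\tfrac12\lambda^2\Sigma_\nu+\bar\lambda\sqrt C\,(\epsilon+\sqrt{2\epsilon}).\tag{4.4}$$
Since $j>\Psi(x,q_0)$, we can fix $\epsilon$ so small that the right side is at most $\lambda q_0+j$.

By Lemma 3.2, $\Omega_\epsilon$ is covered by the finitely many events
$$\Omega^\lambda=\{g(\lambda)\le q_1,\ \Gamma(\lambda)-\lambda g(\lambda)\le j\}\in\sigma(V),\qquad\lambda\in\Lambda.$$
So for each large $t$ there is a nonrandom $\lambda\in\Lambda$ for which $\mathbf Q^\lambda(\Omega^\lambda)=\mathbf P^x(\Omega^\lambda)$ exceeds a positive constant. By (4.3), for every $\delta>0$ the event
$$\Big\{L_t<q,\ \ \frac{d\mathbf P}{d\mathbf Q^\lambda}\ge e^{-t(|x|^2/2+j+\delta)}\Big\}$$
has $\mathbf Q^\lambda$-probability bounded away from zero. This proves (4.2).

We record a byproduct for Section 8. Fix $\lambda>0$ and $x$, use (4.3) and (4.4) on $\Omega_\epsilon$ with $\bar\lambda=\lambda$, and let $\epsilon\to0$. This gives
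$$\liminf_{t\to\infty}\frac1t\ln\inf\mathbf Ee^{-\lambda tL_t}\ge-\tfrac12|x|^2-\sup_\nu\big(\lambda\mu_\nu(x)-\tfrac12\lambda^2\Sigma_\nu\big).\tag{4.5}$$

**The upper bound.** The quantities $\bar M_\nu$, $\bar N_\nu$, $\sigma_\nu$ and $\Sigma_\nu$ depend only on the integrals of $u$, $|\Pi N|^2$ and $|\Pi^\perp N|^2$. By Carathéodory's theorem, we may assume that $\nu$ has at most $n+3$ atoms.

Choose step functions $\pi^1,\dots,\pi^\ell$ on $[0,t]$ that are independent, with law $\nu$, under normalised Lebesgue measure. We call them a *$\nu$-menu*. By (2.1),
$$tL^{\pi^i}_t=t\bar M_\nu+\bar N_\nu\cdot V_t+A_i+A'_i,\tag{4.6}$$
where
$$A_i=\int_0^t(N(\pi^i_s)-\bar N_\nu)\cdot dV_s,\qquad A'_i=\int_0^tN(\pi^i_s)\cdot dW^\perp_s.$$
The variables $V_t,A_1,\dots,A_\ell$ are jointly normal and uncorrelated, hence independent. Each $A_i$ has variance $t\sigma_\nu^2$. Let the adviser name an index $\iota$ that maximises $A_i$. Then $A'_\iota$ is independent of $V$, and is centred normal with variance $t\Sigma_\nu$.

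Suppose that $R>0$ and $t^{-1}\ln\ell\to R$. For $0<R'<R$,
$$\mathbf P\big(A_\iota<t\sigma_\nu\sqrt{2R'}\big)\le\exp\big(-\ell e^{-R't-o(t)}\big),$$
which is superexponentially small. Using $A_\iota\ge A_1$ and the Cauchy–Schwarz inequality on this event, we obtain for $\lambda\ge0$
$$\mathbf E\big(e^{-\lambda tL_t}\,\big|\,V_t=tx\big)\le\exp\big(-t(\lambda\mu_\nu(x)-\tfrac12\lambda^2\Sigma_\nu)+o(t)\big),\tag{4.7}$$
uniformly in $x$.

Let $0\le j<J_q$; if $J_q=0$, there is nothing to prove. Each $x$ in the ball $|x|^2\le2j$ has a neighbourhood on which one pair $(\nu,\lambda)$ satisfies
$$\tfrac12|x|^2+\lambda(\mu_\nu(x)-q)-\tfrac12\lambda^2\Sigma_\nu>j.$$
Cover the ball by $k$ such neighbourhoods, and unite the corresponding $\nu$-menus, each of size $\lfloor e^{Rt}/k\rfloor$. The adviser uses a menu whose neighbourhood contains $V_t/t$, if there is one. By (4.7) and Markov's inequality,
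$$\mathbf P(L_t\le q)\le\mathbf P(|V_t|^2>2jt^2)+e^{-tj+o(t)}\,\mathbf E\big(e^{|V_t|^2/(2t)};\ |V_t|^2\le2jt^2\big).$$
The first term is at most $e^{-tj+o(t)}$, and the expectation grows polynomially. This proves the upper bound for $R>0$.

If $R=0$, replacing $\nu$ by the point mass at its mean does not decrease $\mu_\nu$ or increase $\Sigma_\nu$. The construction then uses $k$ constant portfolios, and (4.7) is exact. Split the initial wealth equally among them. The resulting single portfolio is $K$-valued, and its wealth is at least $1/k$ times that of each of the $k$ portfolios. The same bound follows. ∎

## 5 Proof of Theorem 2.2

Take $\lambda,\tau,h,k$ from Lemma 3.3 and consider a real-time scheme. Write
$$\mathcal E(f)=\exp\Big(\int_0^tf_s\cdot dW_s-\tfrac12\int_0^t|f_s|^2ds\Big),$$
and put
$$Z_i=\mathcal E\big(k(\pi^i)+\lambda\Pi^\perp N(\pi^i)\big),\qquad Z'_i=\mathcal E(h)\,\mathcal E\big(\lambda\Pi^\perp N(\pi^i)\big).$$
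By (2.1) and Lemma 3.3,
$$e^{\lambda t(L_t-q)}\le e^{-t(J'_q+\tau R)}\,Z_\iota^{\tau}\,(Z'_\iota)^{1-\tau}.$$

We have $\mathbf EZ_\iota\le\sum_i\mathbf EZ_i\le e^{Rt}$. The process $W^\perp$ is a Wiener process for $(\mathcal G_s)$, and $\pi^\iota$ is adapted to this filtration. By the local property of stochastic integrals, the second factor of $Z'_\iota$ is a stochastic exponential in $(\mathcal G_s)$. It therefore has conditional mean at most one given $V$. The first factor is a function of $V$ with mean one, so $\mathbf EZ'_\iota\le1$. Hölder's and Markov's inequalities give $\mathbf P(L_t\ge q)\le e^{-tJ'_q}$.

Conversely, let $\mathbf EG(\zeta)>q$, and let $\nu$ be the law of $u_0(\zeta)$. Define $x\in\mathbb V$ and $y,y'\ge0$ by
$$x=\mathbf E\Pi\zeta,\qquad y^2=\mathbf E|\Pi\zeta-x|^2,\qquad y'^2=\mathbf E|\Pi^\perp\zeta|^2.$$
By the Cauchy–Schwarz inequality,
$$q<\mathbf EG(\zeta)\le\bar M_\nu+\bar N_\nu\cdot x+\sigma_\nu y+\sqrt{\Sigma_\nu}\,y'.$$
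Reduce $\nu$ to $n+3$ atoms and use a $\nu$-menu of size $\lfloor e^{Rt}\rfloor$. By (4.6), $L_t>q$ on the intersection of the independent events
$$\{\bar N_\nu\cdot V_t\ge t\bar N_\nu\cdot x\},\qquad\{A_\iota\ge t\sigma_\nu y\},\qquad\{A'_\iota\ge t\sqrt{\Sigma_\nu}\,y'\}.$$
Their decay rates are at most $|x|^2/2$, $(y^2/2-R)^+$ and $y'^2/2$, which add up to $\mathcal I(\zeta)$. Minimising over $\zeta$ and using the continuity of $J'$ completes the proof. ∎

## 6 Proof of Theorem 2.3

The formulas (2.4) were proved in Section 3, so only the lower bound for real-time schemes remains. Fix $v$ and $\gamma$ with $G(v)+\gamma^2\rho^2R<q$. By (3.9), it suffices to prove
$$\liminf_{t\to\infty}\frac1t\ln\mathbf P(L_t<q)\ge-\tfrac12|v|^2-\chi(\gamma).\tag{6.1}$$

Suppose that $\rho<1$. The restriction $H$ of $\Pi_T\Pi^\perp$ to $T$ is symmetric, with eigenvalues at least $1-\rho^2$. Put $\Delta=(1-\gamma)\Pi^\perp H^{-1}\Pi_T$. For $\xi\in\mathbb V$ we have $|\Pi_T\xi|\le\rho|\xi|$, and hence
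$$|\Pi_T(\xi-\Delta\xi)|\le\gamma\rho|\xi|,\qquad|\Delta\xi|^2\le\frac{(1-\gamma)^2\rho^2}{1-\rho^2}|\xi|^2.\tag{6.2}$$
If $\rho=1$, take $\Delta=0$ and read the last coefficient as zero.

Let $\mathbf P^v$ be the measure under which $\bar W_s=W_s-vs$ is a Wiener process. The portfolio $\pi^\iota$ is adapted to
$$\mathcal H_s=\mathcal G_s\cap(\mathcal F_s\vee\sigma(\iota)).$$
Let $\xi$ be the predictable projection on $(\mathcal H_s)$ of the information drift of $\bar W$. Then $\bar W-\int_0^\cdot\xi_s\,ds$ is an $(\mathcal H_s)$-Wiener process. Since $\Pi^\perp\bar W$ is already a Wiener process for $(\mathcal G_s)$, the process $\xi$ takes values in $\mathbb V$.

Fix $\epsilon>0$. Let $\xi'$ equal $\xi$ until $\frac12\int_0^\cdot|\xi_s|^2ds$ reaches $(R+\epsilon)t$, and zero afterwards. Put $\eta=-\Delta\xi'$. Let $\bar{\mathcal E}$ be defined like $\mathcal E$, with $\bar W$ in place of $W$, and let $d\mathbf Q/d\mathbf P^v=\bar{\mathcal E}(\eta)$.

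The process $\eta$ is $\mathbb V^\perp$-valued and $(\mathcal G_s)$-predictable, and $\int_0^t|\eta_s|^2ds$ is bounded. So $\mathbf Q=\mathbf P^v$ on $\sigma(V)$. By Girsanov's theorem, $\tilde W=\bar W-\int_0^\cdot(\xi_s+\eta_s)\,ds$ is an $(\mathcal H_s)$-Wiener process under $\mathbf Q$.

The messages may respond to the new drift, so we must bound $\xi$ afresh. On each event $\{\iota=i\}$, the process $\xi'+\eta$ coincides with an $\mathbb F$-predictable process whose squared norm has a bounded time integral. Summing over $i$ gives
$$\mathbf E^{\mathbf Q}\bar{\mathcal E}(\xi')=\mathbf E^v\bar{\mathcal E}(\xi'+\eta)\le e^{Rt}.$$
On the other hand, under $\mathbf Q$,
$$\frac1t\ln\bar{\mathcal E}(\xi')=\frac1{2t}\int_0^t|\xi'_s|^2ds+\frac1t\int_0^t\xi'_s\cdot d\tilde W_s=\frac1{2t}\int_0^t|\xi'_s|^2ds+o(1).$$
By Markov's inequality, with $\mathbf Q$-probability tending to one the level $(R+\epsilon)t$ is not reached, and then $\xi'=\xi$.

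Both $\Pi\bar W$ and $\Pi\tilde W$ have the Wiener law under $\mathbf Q$. Hence the time average of $\xi$ is $o(1)$, and so is that of $\eta$. Lemma 4.1, (3.7) and (6.2) now give
$$L_t\le\frac1t\int_0^tG(v+\xi_s+\eta_s)\,ds+o(1)\le G(v)+\gamma^2\rho^2(R+\epsilon)+o(1),$$
$$\frac1t\ln\frac{d\mathbf Q}{d\mathbf P}=\tfrac12|v|^2+\frac1{2t}\int_0^t|\eta_s|^2ds+o(1)\le\tfrac12|v|^2+\frac{(1-\gamma)^2\rho^2(R+\epsilon)}{1-\rho^2}+o(1).$$
For small $\epsilon$, the first line shows that $\mathbf Q(L_t<q)\to1$. Changing the measure back and letting $\epsilon\to0$ proves (6.1). ∎

## 7 Proof of Theorem 2.4

The function $\mathcal J$ is nonincreasing, so it has at most countably many discontinuities. Let $B>0$ bound $|\ln(u\cdot y)|$ on $K\times\mathcal Y$, so that $|d_\lambda|\le\lambda B$. Write $D(\cdot\|\cdot)$ for relative entropy. If $U$ has conditional law $\omega(\cdot|\theta,v)$, then
$$I(U;V|\Theta)=\min_\varrho\sum_{\theta,v}Q(\theta,v)\,D\big(\omega(\cdot|\theta,v)\,\|\,\varrho(\cdot|\theta)\big).\tag{7.1}$$
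This is concave in $Q$ and convex in $\omega$.

**The lower bound.** We first reduce to laws $Q$ that charge every possible pair. Let $Q^*\in\mathcal Q$ be the stationary law of the model, and put $Q_\delta=(1-\delta)Q+\delta Q^*$. If $\omega$ has information at most $R$ under $Q_\delta$, it has information at most $R/(1-\delta)$ under $Q$. Replacing $U$ by a constant with probability $\delta$ brings this down to at most $R$. Hence
$$\Phi(Q_\delta,q+2B\delta)\le\Phi(Q,q),$$
while $D(Q_\delta)\to D(Q)$ as $\delta\to0$.

It therefore suffices to fix $q_0<q_1<q$, a law $Q\in\mathcal Q$ charging every possible pair, and a finite $j>\Phi(Q,q_0)$, and to prove
$$\liminf_{t\to\infty}\frac1t\ln\mathbf P(L_t<q)\ge-D(Q)-j.\tag{7.2}$$

For a probability vector $\phi\ll P(\cdot|\theta)$, put
$$\Gamma_\lambda(\theta,\phi)=\max_{u\in K}\sum_v\phi(v)\,d_\lambda(\theta,v,u).$$
This is continuous in $\phi$. For $\lambda>0$, choose a maximiser $\hat u$ and define
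$$\hat P_v(dy)=e^{d_\lambda(\theta,v,\hat u)}(\hat u\cdot y)^{-\lambda}P_{\theta v}(dy),\qquad g_\lambda(\theta,\phi)=\sum_v\phi(v)\int\ln(\hat u\cdot y)\,\hat P_v(dy).$$
Then $\sum_v\phi(v)D(\hat P_v\|P_{\theta v})=\Gamma_\lambda-\lambda g_\lambda$. Since $K$ is convex, the first-order condition at $\hat u$ reads
$$\sum_v\phi(v)\int\frac{u\cdot y}{\hat u\cdot y}\,\hat P_v(dy)\le1\qquad(u\in K).\tag{7.3}$$

By Jensen's inequality,
$$d_{\lambda'}(\theta,v,u)\le\lambda'\int\ln(u\cdot y)\,\hat P_v(dy)+D(\hat P_v\|P_{\theta v}).$$
Averaging over $\phi$ and applying Jensen's inequality to (7.3) gives $\Gamma_{\lambda'}\le\Gamma_\lambda+(\lambda'-\lambda)g_\lambda$. The function $\lambda'\mapsto\sum_v\phi(v)d_{\lambda'}(\theta,v,\hat u)$ has derivative $g_\lambda$ at $\lambda$ and second derivative at least $-B^2$. Thus $\Gamma_\lambda$ and $g_\lambda$ satisfy (3.5) with $C=B^2$. Let $\Lambda$ be the set given by Lemma 3.2.

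Let $\mathcal M_\epsilon$ be the set of laws $\nu$ of pairs $(\theta,\phi)$ such that
$$\int D(\phi\|Q(\cdot|\theta))\,d\nu\le R+\epsilon,\qquad\Big|\int\mathbf 1_{\{\theta=\theta'\}}\phi(v)\,d\nu-Q(\theta',v)\Big|\le\epsilon\quad\text{for all }\theta',v.$$
For $\nu\in\mathcal M_0$, draw $(\Theta,\phi)$ from $\nu$ and then $V$ from $\phi$. The pair $(\Theta,V)$ has law $Q$, and $I(\phi;V|\Theta)\le R$. Let $U$ be the best point, given $(\Theta,\phi)$, of a fine finite net of $K$. By data processing, $I(U;V|\Theta)\le R$. Refining the net gives
$$\int\Gamma_\lambda\,d\nu\le\lambda q_0+\Phi(Q,q_0).$$
The sets $\mathcal M_\epsilon$ are weakly compact and decrease to $\mathcal M_0$. So we can fix $\epsilon>0$ such that
$$\int\Gamma_\lambda\,d\nu\le\lambda q_0+j\qquad(\nu\in\mathcal M_\epsilon,\ \lambda\in\Lambda).\tag{7.4}$$

Under $\mathbf Q$, generate the signals with the kernel $Q(v|\theta)$. By irreducibility, the empirical law of $(\Theta_{k-1},V_k)$ tends to $Q$. Let $\phi_k$ be the conditional law of $V_k$ given $\iota,V_1,\dots,V_{k-1}$, and let $\nu_t$ be the empirical law of $(\Theta_{k-1},\phi_k)$, $k\le t$. By the chain rule,
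$$\mathbf E^{\mathbf Q}\sum_{k\le t}D(\phi_k\|Q(\cdot|\Theta_{k-1}))=I(\iota;V_1,\dots,V_t)\le Rt.$$
Also, $\mathbf 1_{\{\Theta_{k-1}=\theta\}}(\mathbf 1_{\{V_k=v\}}-\phi_k(v))$ is a bounded martingale difference sequence. Hence
$$\liminf_{t\to\infty}\mathbf Q(\nu_t\in\mathcal M_\epsilon)\ge\frac{\epsilon}{R+\epsilon}.$$

Put $\Gamma(\lambda)=\int\Gamma_\lambda\,d\nu_t$ and $g(\lambda)=\int g_\lambda\,d\nu_t$. By (7.4) and Lemma 3.2, for each large $t$ there is a nonrandom $\lambda\in\Lambda$ such that the event
$$\{g(\lambda)\le q_1,\ \Gamma(\lambda)-\lambda g(\lambda)\le j\}\tag{7.5}$$
has $\mathbf Q$-probability exceeding a positive constant.

Use this $\lambda$ to extend $\mathbf Q$ to the returns. Given the signals, let the $Y_k$ be independent, with the laws $\hat P_{V_k}$ associated with $(\Theta_{k-1},\phi_k)$. Let $\hat u_k$ be the associated maximiser. The conditional law of $(Y_i)_{i<k}$ depends on the signals only through $\iota$ and $(V_i)_{i<k}$. So $\phi_k$ is still the law of $V_k$ given everything the investor knows before period $k$. By (7.3),
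$$\prod_{i\le k}\frac{\pi_i\cdot Y_i}{\hat u_i\cdot Y_i}$$
is a positive $\mathbf Q$-supermartingale. Markov's inequality and the weak law for bounded martingale differences give
$$L_t\le g(\lambda)+o(1),\qquad\frac1t\ln\frac{d\mathbf Q}{d\mathbf P}=D(Q)+\Gamma(\lambda)-\lambda g(\lambda)+o(1).$$
Restricting to (7.5) and changing the measure back proves (7.2).

**The upper bound.** Let $j<\mathcal J_q$. For each $Q\in\mathcal Q$ we can find $\lambda$, $\omega$, $\varrho$ and $\epsilon>0$ such that
$$\sum_{\theta,v}Q(\theta,v)D\big(\omega(\cdot|\theta,v)\|\varrho(\cdot|\theta)\big)<R-3\epsilon,\qquad D(Q)+\mathbf E_{Q,\omega}d_\lambda-\lambda q>j+\epsilon.\tag{7.6}$$
The first inequality can be made strict because $R>0$: replace $U$ by a constant with small probability. We may take $\varrho$ positive on the finite range of $U$. Then (7.6) persists in a neighbourhood of $Q$ among all laws on possible pairs.

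Cover the compact set $\mathcal Q$ by finitely many such neighbourhoods, with a common $\epsilon$. Let $\hat Q$ be the empirical law of $(\Theta_{k-1},V_k)$, $k\le t$. Under $\hat Q$, the laws of $\theta$ and $\psi(\theta,v)$ differ by at most $1/t$. So for large $t$, $\hat Q$ always lies in one of the neighbourhoods.

For each neighbourhood, draw a random table $(u_k(\theta))$, with independent entries of law $\varrho(\cdot|\theta)$. Fix a signal sequence whose $\hat Q$ lies in that neighbourhood. Call the table *good* for this sequence if
$$\frac1t\sum_{k\le t}d_\lambda\big(\Theta_{k-1},V_k,u_k(\Theta_{k-1})\big)\ge j+\lambda q-D(\hat Q).$$
Suppose the entries $u_k(\Theta_{k-1})$ were drawn from $\omega(\cdot|\Theta_{k-1},V_k)$ instead. By (7.6) and Chebyshev's inequality, with probability at least $1/2$ the table would be good and its likelihood ratio would be at most $e^{t(R-2\epsilon)}$. This holds for large $t$, uniformly in the sequence. So the original table is good with probability at least $\frac12e^{-t(R-2\epsilon)}$.

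Among $\lfloor e^{t(R-\epsilon)}\rfloor$ independent tables, none is good with probability at most $\exp(-e^{\epsilon t}/4)$. There are only exponentially many signal sequences. Hence, for large $t$, there is a menu of at most $e^{Rt}$ tables that contains a good table for every sequence.

Let the adviser name a good table. Chernoff's bound gives
$$\mathbf P(L_t\le q\,|\,V_1,\dots,V_t)\le e^{-t(j-D(\hat Q))}.$$
A change of kernel shows that $\mathbf P(\hat Q=Q)\le e^{-tD(Q)}$, and $\hat Q$ takes polynomially many values. Thus $\mathbf P(L_t\le q)\le e^{-tj+o(t)}$. ∎

## 8 Concluding remarks

**Choosing with hindsight.** Let $K=\mathbb R^n$ and $\mathbb V=\mathbb R^m$. The adviser then picks the best member of a class $\mathcal A$ with full hindsight, as in the heuristic of [19]. Here $\rho=1$, and by (2.4) the optimal rates are those of [19] at the threshold $q-R$. This quantifies the error of that heuristic for the best class of size $e^{Rt}$.

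**An optimal scheme without constraints.** Let $K=\mathbb R^n$, and suppose that $F'(\lambda)=q$ for some $\lambda<1$. Define $u^*$ by $b^Tu^*=z^*$. Let $\nu$ give equal weights to $\hat u\pm hu^*$, where
$$\hat u=\frac{c^{-1}(a-r\mathbf 1-\lambda b\beta)}{1-\lambda},\qquad h=\frac{\rho\sqrt{2R}}{1-\lambda(1-\rho^2)}.$$
Put
$$\mu=M(\hat u)-\tfrac12h^2+\rho h\sqrt{2R},\qquad\Sigma=|N(\hat u)|^2+(1-\rho^2)h^2.$$
The pair $(\hat u,h)$ maximises $\mu+\lambda\Sigma/2$. It follows that $F(\lambda)=\lambda\mu+\lambda^2\Sigma/2$ and $q=\mu+\lambda\Sigma$.

Use a $\nu$-menu of size $\lfloor e^{Rt}\rfloor$. By (4.6), for every $\epsilon>0$ and outside a superexponentially small event, $L_t$ is at least $\mu-\epsilon$ plus a centred normal variable of variance $\Sigma/t$. Since $\lambda q-F(\lambda)=(q-\mu)^2/(2\Sigma)$ when $\Sigma>0$, this one scheme then attains both rates. The investor holds a constant core position, together with a bet of fixed size on the most predictable return. The adviser supplies only the sign of the bet over time.

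**The fundamental law.** Let $K=\mathbb R^n$, $R>0$ and $0<\rho<1$. Let the benchmark be the growth-optimal portfolio of an uninformed investor, so that $p=0$ and $w=0$. Theorem 2.3 gives
$$J_q=\frac{(\rho\sqrt R-\sqrt q)^2}{1-\rho^2}\qquad(0<q\le\rho^2R).$$
The same expression gives $J'_q$ for $\rho^2R\le q\le R/\rho^2$, and $J'_q=q-R$ for larger $q$.

For independent normal relative log-returns with positive mean, the shortfall decay rate at threshold zero is half the squared information ratio. Here
$$\lim_{q\downarrow0}\sqrt{2J_q}=\frac{\rho}{\sqrt{1-\rho^2}}\,\sqrt{2R}.$$
Grinold's rule [6] approximates the information ratio by the forecast correlation times the square root of the number of independent forecasts per unit of time. In the present limit, $2R$ takes the place of that number. No encoding, timing of messages or trading rule improves on it.

**Failure of duality.** Let $m=4$, $a=0$, $r=0$, $\alpha=1/2$, $R=8$ and $K=[-1,1]\times\mathbb R$, with
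$$M(u)=-\tfrac12|u|^2,\qquad N(u)=\big(u_1,\ u_2/\sqrt2,\ u_2/\sqrt2,\ -1\big).$$
The adviser sees coordinates 1, 2 and 4. So the first security is perfectly foreseen but has a position limit, the second is imperfectly foreseen, and the benchmark is foreseen but cannot be hedged.

By convexity and symmetry, we may take $x_1=x_2=0$ in (2.2). It is then best to take $\nu$ centred, with $u_1=\pm1$. Writing $z=\frac12\int u_2^2\,d\nu$, we get
$$\sup_\nu\big(\lambda\mu_\nu(x)-\tfrac12\lambda^2\Sigma_\nu\big)=\lambda\max_{z\ge0}\big(4\sqrt{1+z}-\tfrac12-z-\tfrac12\lambda z-x_4\big)=\lambda\big(\tfrac72-x_4\big)+e(\lambda),$$
where
$$e(\lambda)=\frac{\lambda\,((2-\lambda)^+)^2}{2(2+\lambda)}.$$
The maximum $e^*$ of this function lies in $[1/6,1/2]$ and is attained in $(0,2)$.

Take $q=1/2$. Then $\Psi=\infty$ for $x_4<3$. For $x_4\ge3$ we have $\Psi\ge e^*-2(x_4-3)$, with equality at $x_4=3$. Since $J$ is finite everywhere, Theorem 2.1 shows that the optimal shortfall rate is
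$$J_{1/2}=\tfrac92+e^*.$$

On the other hand, (4.5) with $x_4=\lambda$, and (4.7) with the maximising $\nu$, give
$$\lim_{t\to\infty}\frac1t\ln\inf\mathbf Ee^{-\lambda tL_t}=\tfrac12\lambda^2-\tfrac72\lambda-e(\lambda)\qquad(\lambda\ge0).$$
This function is continuously differentiable. It is strictly convex, because $e''(\lambda)=1-32/(2+\lambda)^3\le1/2$ on $(0,2)$. Yet the rate predicted by duality is only
$$\sup_{\lambda\ge0}\big(3\lambda-\tfrac12\lambda^2+e(\lambda)\big)=\tfrac92 .$$
The gap has a simple cause. When the adviser sees that the safe use of the information will not beat the benchmark, part of the message is diverted to the riskier security. With the matching power utility, $\lambda=3$, the optimum is attained without using that security.

**What is not proved here.** Under constraints, the shortfall rate has been found only for advice given at time zero. Whether real-time advice can improve it remains open. The lower bounds use the convexity of $K$, and Theorem 2.4 assumes that the investor observes the current factor. We make no claim without these hypotheses.
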